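# Power Preconditioners Are Universal for Linear Convergence on Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual preconditioned gradient descent passes each gradient through the gradient map of a convex function. For polynomial objectives, the usual choice is a power function. We ask whether another choice can give a linear rate where powers cannot. Under the generalized descent condition the answer is no, provided the powers are applied coordinatewise in a suitable basis. Near the minimizers of any coercive polynomial, either one canonical power preconditioner converges linearly, or every preconditioner obeys a polynomial lower bound. Globally, a linear rate is attainable exactly when the polynomial has no spurious stationary point and is within a constant factor of its convex envelope. Every preconditioner attaining it is then within a constant factor of a power preconditioner. In particular, every convex polynomial that is bounded below can be minimized at a global linear rate with a fixed step size. We also find the best rate over all preconditioners for curved valleys and for overparametrized matrix factorization.

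## 1 Introduction

Gradient descent (GD) with a fixed step has two difficulties on polynomials. It overshoots in the tails, where curvature is unbounded, and it slows down near degenerate minimizers. Dual Preconditioned Gradient Descent (DPGD), due to Maddison et al. (2021), addresses both by stepping along $\nabla k(\nabla f(x))$ for a convex function $k$.

Existing theory gives sufficient conditions on a given pair $(f,k)$. Linear rates follow from dual relative smoothness and strong convexity (Maddison et al., 2021), or from generalized smoothness and gradient dominance (Wilson et al., 2019; Laude & Patrinos, 2022). Oikonomidis et al. (2025) extend the smoothness theory to clipping-type methods. Iwade et al. (2026) design radial preconditioners from a curvature model and obtain linear rates when the Hessian is positive definite.

Our starting point is *Gradient Preconditioning for Non-Lipschitz Smooth Nonconvex Optimization* (Anonymous), cited below as [GP]. It analyzes nonconvex DPGD through a one-step *generalized descent condition* and verifies that condition for univariate polynomials. Following Maddison et al. (2018), it recommends power preconditioners with one exponent for the body of the objective and one for its tail. Powers are offered there as a tractable approximation to an ideal preconditioner. This suggests a question: **on which polynomials can any preconditioner give a linear rate, and is anything lost by using powers?**

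**Contributions.** We answer this question in every dimension and degree.

- Every coercive polynomial $f$ has a canonical coordinatewise power preconditioner $k_f$. Near the origin it dominates, up to a constant, every preconditioner satisfying the descent condition (Theorem 3.2).
- Near the minimizers, either $k_f$ converges linearly or every such preconditioner is polynomially slow. The minimizers may be degenerate and non-isolated (Theorem 3.3).
- We characterize the polynomials that admit a global linear rate and show that the preconditioner is then unique up to constant factors. All convex polynomials bounded below admit such a rate (Theorem 4.1, Corollary 4.2).
- We compute the optimal sublinear rate for two nonconvex families (Section 5).

The closest converse results concern the quadratic preconditioner. Linear convergence of GD requires the Polyak–Łojasiewicz (PŁ) inequality (Abbaszadehpeivasti et al., 2023). That inequality is equivalent to quadratic growth and forces the minimizers to form a manifold (Feehan, 2020; Rebjock & Boumal, 2023). For polynomials, Theorem 3.3 extends this picture to all preconditioners at once.

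## 2 Background

Unless stated otherwise, $f:\mathbb R^d\to\mathbb R$ is a coercive polynomial of degree $n$ with $\min f=0$. We write
$$Z=\{f=0\},\qquad S_t=\{f\le t\}.$$
"Near $Z$" means on $S_t$ for some $t>0$. Positive constants $c,C$ may depend on the objective and the method, but not on the point, the level $t$ or the iteration. We write $g\asymp h$ for $ch\le g\le Ch$.

### 2.1 Dual preconditioned gradient descent

A *preconditioner* is any differentiable convex function $k:\mathbb R^d\to[0,\infty)$ with $k(0)=0$. No symmetry, growth condition or algebraic structure is assumed. DPGD with step size $\gamma>0$ is
$$x_{j+1}=x_j-\gamma\nabla k(\nabla f(x_j)).$$
Progress is measured by
$$D_k(0,p)=\langle\nabla k(p),p\rangle-k(p)=k^*(\nabla k(p))\ge0 .$$

**Definition 2.1** (after [GP], Definition 3.1). The pair $(k,\gamma)$ satisfies the *generalized descent condition* on a set $S$ if, for some $\eta>0$,
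$$f\big(x-\gamma\nabla k(\nabla f(x))\big)\le f(x)-\eta D_k(0,\nabla f(x))\qquad\text{for all }x\in S. \tag{1}$$
We call the pair *locally admissible* if this holds on some $S_{t_0}$ with $0<t_0\le1$, and *globally admissible* if it holds on $\mathbb R^d$.

The anisotropic descent lemma implies (1), and so does the Armijo inequality. For a locally admissible pair, the worst-case error is
$$E(T)=\max_{x_0\in S_{t_0}}f(x_T).$$
A pair has a *global linear rate* if there are $C$ and $\mu<1$ with $f(x_T)\le C\mu^Tf(x_0)$ for all $x_0\in\mathbb R^d$ and all $T$.

### 2.2 Facts about polynomials

We use the following classical results. For (F2)–(F4), see Bochnak et al. (1998, Chapter 2).

- **(F1)** Markov's inequality: if a univariate polynomial $g$ of degree at most $n$ satisfies $0\le g\le2t$ on $[0,\ell]$, then $|g'|\le2n^2t/\ell$ and $|g''|\le4n^4t/\ell^2$ there.
- **(F2)** Maxima, minima and limits of semialgebraic families are semialgebraic. As $t\to0$, and likewise as $t\to\infty$, a semialgebraic function of $t>0$ is eventually zero or is asymptotic to a nonzero multiple of a rational power of $t$.
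- **(F3)** A nonempty semialgebraic set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$.
- **(F4)** Łojasiewicz's inequality: $f\ge c\operatorname{dist}(\cdot,Z)^\nu$ on $S_1$ for some $\nu>0$.

## 3 Convergence of DPGD near the minimizers

DPGD sees only gradients, so we measure the set of gradients on each sublevel set. Let
$$h_t(u)=\max_{x\in S_t}\langle\nabla f(x),u\rangle,\qquad H_t(u)=\max_{x\in S_t}|\langle\nabla f(x),u\rangle| .$$
One basis diagonalizes these functions, up to constants, at every level.

**Lemma 3.1.** *There are a basis $e_1,\dots,e_d$ and rational numbers $\theta_i\in[\frac12,1-\frac1n]$ and $\Theta_i\ge0$ such that, for all $t>0$ and $u=\sum_iu_ie_i$,*
$$h_t(u)\asymp H_t(u)\asymp\sum_i|u_i|\,\omega_i(t),\qquad \omega_i(t)=\begin{cases}t^{\theta_i},&t\le1,\\ t^{\Theta_i},&t\ge1.\end{cases} \tag{2}$$

A linear change of variables maps DPGD to DPGD and preserves (1). We therefore work in this basis and write $p_i=\langle p,e_i\rangle$. Define
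$$a_i=\frac1{\theta_i},\qquad b_i=\frac1{1-\theta_i}\in[2,n],\qquad k_f(p)=\sum_i\frac{|p_i|^{a_i}}{a_i}.$$

**Theorem 3.2.** *If $(k,\gamma)$ is locally admissible, then $k(\nabla f(x))\le Cf(x)$ on $S_{t_0}$, and $k(p)\le Ck_f(p)$ for $\|p\|\le1$.*

Condition (1) bounds $D_k(0,\nabla f)$ directly. The difficulty is that $k(p)/D_k(0,p)$ can be unbounded for a general convex $k$, in directions that change with the scale. Theorem 3.2 leads to the following dichotomy.

**Theorem 3.3.** *The following are equivalent.*

1. *Some locally admissible pair satisfies $\liminf_{T\to\infty}T^qE(T)=0$ for every $q$.*
2. *Near $Z$, $\;f(x)\ge c\min_{z\in Z}\sum_i|(x-z)_i|^{b_i}$.*
3. *Near $Z$, $\;k_f(\nabla f(x))\ge cf(x)$.*
4. *For every small $\gamma$, the pair $(k_f,\gamma)$ is locally admissible with $\eta=\gamma$, and $f(x_{j+1})\le(1-c\gamma)f(x_j)$ near $Z$.*

*If they hold, every $b_i$ is an even integer and every component of $Z$ is a compact analytic manifold without boundary. If they fail, there is $q$, depending only on $f$, such that every locally admissible pair has $E(T)\ge cT^{-q}$ for large $T$.*

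The proofs are in Appendices A.1–A.3.

**Remark 3.4.** The conditions hold for $(x^2+y^2-1)^4+z^2$, which has a circle of degenerate minimizers and $b=(4,4,2)$. In contrast, a single singular point of $Z$ rules out a linear rate for every admissible preconditioner.

## 4 Pairing polynomials with power preconditioners globally

A global rate also requires matching the tails. When $0<\Theta_i<1$, put $A_i=1/\Theta_i$ and $B_i=1/(1-\Theta_i)$. Applying the Power Descent kernel of [GP, equation 28] to each coordinate gives the Legendre preconditioner
$$k_{\rm PD}(p)=\sum_i\frac1{A_i}\Big[(1+|p_i|^{a_i})^{A_i/a_i}-1\Big]. \tag{3}$$
Let $f^{**}$ denote the convex envelope of $f$.

**Theorem 4.1.** *The following are equivalent.*

- *(a) Some globally admissible pair has a global linear rate.*
- *(b) Every stationary point of $f$ is a global minimizer, and $f\le Cf^{**}$.*
- *(c) There is exactly one stationary point $x_\star$, the numbers $b_i\le B_i$ are even integers, and $f(x_\star+y)\asymp\sum_i(y_i^{b_i}+y_i^{B_i})$ on $\mathbb R^d$.*
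- *(d) All $\Theta_i$ lie in $(0,1)$. For every small $\gamma$, the pair $(k_{\rm PD},\gamma)$ is globally admissible with $\eta=\gamma$, and $f(x_{j+1})\le(1-c\gamma)f(x_j)$ from every starting point.*

*Moreover, every preconditioner as in (a) satisfies $k\asymp k_{\rm PD}$ on $\mathbb R^d$.*

**Corollary 4.2.** *For every convex polynomial that is bounded below, DPGD with a preconditioner of the form (3) in some basis and a fixed step size reduces $f-\min f$ by a fixed factor at every iteration, from every starting point.*

The next result shows that coercivity is no restriction in the setting of [GP], where preconditioners are Legendre.

**Proposition 4.3.** *Let $f$ be any polynomial bounded below, and let $V$ be the space of directions along which it is constant. If some globally admissible pair has $\|\nabla k(p)\|\to\infty$ as $\|p\|\to\infty$, then $f$ is coercive on $V^\perp$.*

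The proofs are in Appendices A.4 and A.5.

**Remark 4.4.** In (c), $b_i$ and $B_i$ are the lowest and highest degrees of $s\mapsto f(x_\star+se_i)$. If the Hessian at $x_\star$ is positive definite, all $b_i$ equal $2$, and the basis can be chosen from the degrees of $f$ along lines without knowing $x_\star$. In general we prove existence and claim no efficient way to find the basis.

**Remark 4.5.** The one-step form of (1) matters. For the convex polynomial $x^4+x^2y^4+y^8$ we have $k_{\rm PD}(p)=\frac34|p_1|^{4/3}+\frac78|p_2|^{8/7}$. The anisotropic descent lemma at $(0,1)$ would give $f(x,1)\le1+O(x^4)$, which is false. Linear rates that assume this lemma therefore do not cover the pair.

## 5 Examples

**Test functions of [GP].** The Zakharov function has the form $\|x\|^2+\ell(x)^2+\ell(x)^4$ with $\ell$ linear. It is convex with $B=(4,2,2,2,2)$. So (3) has a global linear rate, while by the last assertion of Theorem 4.1 no admissible radial preconditioner does.

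The Rosenbrock function has $f(\pm s,s^2)=O(s^2)$ and $f(0,s^2)\ge100s^4$. It violates (b), so no admissible preconditioner has a global linear rate. For $\frac12(xy)^2$, Proposition 4.3 shows that no Legendre preconditioner is globally admissible.

**Curved valleys.** Consider $f(x,y)=(y-x^2)^2+x^{2m}$. For $m=2$ this nonconvex function is comparable to $x^4+y^2$ and has one stationary point, so Theorem 4.1 gives a global linear rate. For flatter valleys, the best rate is sublinear.

**Proposition 5.1.** *For $m\ge3$, every locally admissible pair has $E(T)\ge cT^{-m/(m-2)}$ for large $T$. This rate is attained by $k(p)=|p_1|^a/a+p_2^2/2$ with $a=\frac{4m-4}{2m-1}$ and a small step size.*

**Overparametrized matrix factorization.** Let $f(X)=\|XX^\top-M\|_F^2$ on $\mathbb R^{N\times r}$, where $M\succeq0$ and $1\le\operatorname{rank}M<\min(N,r)$. Xiong et al. (2024) prove a $T^{-2}$ lower bound for randomly initialized GD. Preconditioners that depend on the iterate restore a linear rate (Zhang et al., 2021), and occasional long steps restore a nearly linear one (Davis et al., 2024). Admissible gradient preconditioning does not improve the exponent at all.

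**Proposition 5.2.** *For this objective, every locally admissible pair has $E(T)\ge cT^{-2}$ for large $T$, and GD attains this rate.*

Both propositions are proved in Appendix A.6.

## 6 Conclusion

Under the generalized descent condition, coordinatewise power preconditioners give a linear rate on every polynomial on which any preconditioner does. Our lower bounds concern fixed steps and worst-case starting points, and they do not cover momentum or nonmonotone methods. When the rate must be sublinear, a power preconditioner is still optimal in both families of Section 5. We do not know whether this holds for every polynomial.

## References

H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. *Optimization Letters*, 2023.

Anonymous. Gradient preconditioning for non-Lipschitz smooth nonconvex optimization. Manuscript under double-blind review. [GP]

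J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

N. Boumal, C. Criscitiello, and Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

P. Feehan. On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half. *Calc. Var. PDE*, 2020.

D. Iwade, S. Takahashi, and A. Takeda. Linesearch-free nonlinearly preconditioned GD with semiautomatic geometry design. arXiv:2609.34288, 2026.

E. Laude and P. Patrinos. Anisotropic proximal gradient. arXiv:2210.15531, 2022.

C. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, and A. Doucet. Hamiltonian descent methods. arXiv:1809.05042, 2018.

C. Maddison, D. Paulin, Y. W. Teh, and A. Doucet. Dual space preconditioning for gradient descent. *SIAM J. Optim.*, 2021.

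K. Oikonomidis, J. Quan, E. Laude, and P. Patrinos. Nonlinearly preconditioned gradient methods under generalized smoothness. *ICML*, 2025.

Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.

H. Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana Univ. Math. J.*, 1991.

L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Ann. of Math.*, 1983.

A. Wilson, L. Mackey, and A. Wibisono. Accelerating rescaled gradient descent. arXiv:1902.08825, 2019.

N. Xiong, L. Ding, and S. Du. How over-parameterization slows down gradient descent in matrix sensing. *ICLR*, 2024.

G. Zhang, S. Fattahi, and R. Y. Zhang. Preconditioned gradient descent for over-parameterized nonconvex matrix factorization. *NeurIPS*, 2021.

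## A Appendix

### A.1 Proof of Lemma 3.1 and a one-step estimate

Schulz (1991) sorts directions by the order of vanishing of a convex function. We apply the same idea to $H_t$, which is convex even when $f$ is not.

*Proof of Lemma 3.1.* Each $H_t$ is a norm, since $S_t$ has interior and $f$ is constant along no line. By (F2), for $u\ne0$ the function $H_t(u)$ has a rational order $\theta(u)$ as $t\to0$ and a rational order $\Theta(u)\ge0$ as $t\to\infty$.

A smooth nonnegative function satisfies $\|\nabla f\|^2\le Cf$ on compact sets, so $\theta(u)\ge\frac12$. For $z\in Z$, suppose $s\mapsto f(z+su)$ vanishes to order $m\le n$ at $0$. Then $H_t(u)\ge ct^{1-1/m}$ for small $t$, so
$$\theta(u)\le1-1/m\le 1-1/n. \tag{4}$$

By the triangle inequality, the sets $\{\theta\ge s\}\cup\{0\}$ form a finite chain of subspaces, and so do the sets $\{\Theta\le s\}\cup\{0\}$. Any two chains admit a common adapted basis: each member of either chain is spanned by basis vectors. Take such a basis and put $\theta_i=\theta(e_i)$ and $\Theta_i=\Theta(e_i)$. A nonzero combination of the $e_i$ with $\theta_i=s$ then has $\theta=s$, and likewise for $\Theta$.

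Let $\Omega_t=\operatorname{diag}(t^{\theta_i})$ and $N_t(v)=H_t(\Omega_t^{-1}v)$. As $t\to0$, these norms are uniformly Lipschitz and converge pointwise by (F2). They therefore converge uniformly on the unit sphere to a seminorm $N$. Monotonicity of $H_t$ in $t$ gives
$$N_{t/2}(\Omega_{1/2}v)=H_{t/2}(\Omega_t^{-1}v)\le N_t(v).$$
Hence $\ker N$ is invariant under the diagonal matrix $\Omega_{1/2}$. If it were nonzero, it would contain an eigenvector $v$. But an eigenvector has $N(v)=\lim t^{-\theta(v)}H_t(v)>0$. So $N$ is a norm, which proves (2) for $H_t$ and small $t$. The same argument with $\Theta_i$ covers large $t$, and monotonicity covers the remaining levels.

It remains to compare $h_t$ with $H_t$. Let $x\in S_t$ and $u\ne0$, and let $\ell>0$ be the first time with $f(x+\ell u)=2t$. The mean value theorem gives $h_{2t}(u)\ge t/\ell$, and (F1) gives $|\langle\nabla f(x),u\rangle|\le2n^2t/\ell$. Thus $H_t\le2n^2h_{2t}$. Since $h_{2t}\le H_{2t}\asymp H_t$, the lemma follows. ∎

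Along a line with direction $u$, the function $f$ changes at rate at most $H_t(u)$ until the line leaves $S_t$. Therefore
$$f(x)+H_t(u)\le t\quad\Longrightarrow\quad x+su\in S_t\ \text{ for }|s|\le1. \tag{5}$$

**Lemma A.1.** *Let $t=f(x)>0$, $p=\nabla f(x)$ and $u=\nabla k(p)$. Suppose $k(p)\ge c_1t$ and $H_{2t}(u)\le C_1t$. For $\gamma\le\min\{1/C_1,\ c_1/(4n^4C_1^2)\}$,*
$$f(x-\gamma u)\le(1-c_1\gamma/2)f(x)-\gamma D_k(0,p).$$

*Proof.* By (5), $g(s)=f(x-su)$ lies in $[0,2t]$ for $s\in[0,1/C_1]$. So $|g''|\le4n^4C_1^2t$ there by (F1). Also $g'(0)=-k(p)-D_k(0,p)$. Taylor's formula gives the claim. ∎

### A.2 Proof of Theorem 3.2

Put $\kappa=1/\eta$. Since $f\ge0$, condition (1) gives
$$k^*\big(\nabla k(\nabla f(x))\big)\le\kappa f(x). \tag{6}$$
Let $K(t)=\max_{S_t}k(\nabla f)$, a nondecreasing function. Let $p(t)$ be a maximizing gradient and $u(t)=\nabla k(p(t))$. A differentiable convex function is $C^1$, so $u(t)\to0$ as $t\to0$. The inequality $D_k\ge0$, the Fenchel–Young inequality and (6) give, for $t\le t_0$ and all $s>0$,
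$$K(t)\le h_t(u(t)),\qquad h_s(u(t))\le K(s)+\kappa t. \tag{7}$$
We show that $K(t)=O(t)$ as $t\to0$.

**Step 1: an alternative for the growth of $K$.** Let $\alpha\in(0,1]$ differ from every $\theta_i$. We claim that either $K(t)=O(t^\alpha)$, or $K(t)\ge ct^{\alpha-\varepsilon}$ for some $\varepsilon>0$ and all small $t$. The argument follows the pattern of three-annulus lemmas (Simon, 1983).

By (2) and (7), for each $t$ some index $i$ has $|u_i(t)|t^{\theta_i}\ge cK(t)$. Hence
$$K(\lambda t)\ge c\lambda^{\theta_i}K(t)-\kappa t\qquad\text{whenever }\lambda t\le1,$$
with $c$ independent of $\lambda$. Choose $\Lambda>1$ with $c\Lambda^{|\theta_i-\alpha|}\ge3$ for all $i$. Put $t_j=t_0\Lambda^{-j}$ and $g_j=K(t_j)/t_j^\alpha$. Taking $\lambda=\Lambda$ if $\theta_i>\alpha$, and $\lambda=1/\Lambda$ otherwise, gives
$$\max(g_{j-1},g_{j+1})\ge3g_j-\kappa\Lambda\qquad(j\ge1).$$
If $(g_j)$ is unbounded, some $j$ has $g_j\ge\max(g_{j-1},\kappa\Lambda)$. Then $g_{j+1}\ge2g_j$, and by induction the sequence at least doubles at every later index. Monotonicity of $K$ proves the claim.

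**Step 2: $K$ has an exact order.** Suppose, for a contradiction, that $K(t)$ is not $O(t)$. Step 1 with $\alpha=1$ shows that the limit points of $\log K(t)/\log t$ as $t\to0$ lie in $[0,1)$. If there were two, Step 1 would fail for a value of $\alpha$ between them. Thus
$$K(t)=t^{\rho+o(1)}\qquad\text{for some }\rho\in[0,1).$$

**Step 3: only coordinates with $\theta_i=\rho$ matter.** Choose $\sigma\in(0,1)$ with $\rho(1+\sigma)<1$. For $s=t^{1\pm\sigma}$, (2) and (7) give $|u_i(t)|s^{\theta_i}\le s^{\rho+o(1)}$. Taking the better sign,
$$|u_i(t)|\,t^{\theta_i}\le t^{\rho+\sigma|\rho-\theta_i|+o(1)}.$$
Let $w(t)$ be the coordinate projection of $u(t)$ onto $L=\operatorname{span}\{e_i:\theta_i=\rho\}$. For some $\varepsilon>0$ and all small $t$,
$$H_t(u(t)-w(t))+\kappa t\le t^\varepsilon K(t). \tag{8}$$
By (7), $h_t(w(t))\ge(1-t^\varepsilon)K(t)$. In particular $L\ne\{0\}$, and
$$K(t)\le C\|w(t)\|\,t^\rho=o(t^\rho). \tag{9}$$

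**Step 4: the contradiction.** On the unit sphere of $L$, the functions $t^{-\rho}h_t$ are uniformly Lipschitz and bounded between positive constants. By (F2) they converge uniformly as $t\to0$. Their uniform distance from the limit is semialgebraic and tends to zero, so it is $O(t^\varepsilon)$ after decreasing $\varepsilon$. Therefore
$$h_{t/2}(w)\ge2^{-\rho}(1-Ct^\varepsilon)h_t(w)\qquad(w\in L).$$
Combining this with (7) and (8),
$$K(t/2)\ge h_{t/2}(w(t))-t^\varepsilon K(t)\ge2^{-\rho}(1-Ct^\varepsilon)K(t).$$
For small $t$ the product $\prod_{j\ge0}(1-C(2^{-j}t)^\varepsilon)$ is positive. So $K(s)/s^\rho$ is bounded away from zero along $s=2^{-j}t$, contradicting (9). Hence $K(t)\le Ct$ for $t\le t_0$, which is the first assertion.

**Step 5: comparison with $k_f$.** The function $h_t$ is the support function of $\operatorname{conv}\nabla f(S_t)$. By (2), this hull contains the box $\{|p_i|\le c\,\omega_i(t)\}$. Convexity of $k$ gives
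$$|p_i|\le c\,\omega_i(t)\ \text{ for all }i\quad\Longrightarrow\quad k(p)\le K(t). \tag{10}$$
For small $p\ne0$, the least such $t$ is comparable to $k_f(p)$, so $k(p)\le Ck_f(p)$. Compactness extends this to $\|p\|\le1$. ∎

We record a consequence. If $x\in S_t$ with $t\le t_0$ and $u=\nabla k(\nabla f(x))$, then $h_t(u)\le K(t)+\kappa t\le Ct$, as in (7). Hence
$$|u_i|\le Cr_i(t),\qquad\text{where } r_i(t):=t/\omega_i(t). \tag{11}$$
Write $\Delta_t=\operatorname{diag}(r_i(t))$. For $t\le1$ we have $r_i(t)=t^{1/b_i}$.

### A.3 Proof of Theorem 3.3

**Rescaling at a minimizer.** By (2) and (5), there is $c_0>0$ such that
$$0\le f(x+\Delta_tv)\le2t\qquad(x\in S_t,\ \|v\|_\infty\le c_0). \tag{12}$$
Give a multi-index $\alpha$ the weight $[\alpha]=\sum_i\alpha_i/b_i$. For $z\in Z$ and $t\le1$, let
$$F_{z,t}(v)=\frac{f(z+\Delta_tv)}t=\sum_\alpha\frac{\partial^\alpha f(z)}{\alpha!}\,t^{[\alpha]-1}v^\alpha .$$
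By (12), these polynomials have uniformly bounded coefficients. So $\partial^\alpha f$ vanishes on $Z$ whenever $[\alpha]<1$. As $t\to0$, $F_{z,t}$ converges coefficientwise, uniformly in $z\in Z$, to its part $P_z\ge0$ of weight exactly one. This part satisfies Euler's identity $\sum_iv_i\partial_iP_z(v)/b_i=P_z(v)$.

Condition 2 says precisely that
$$R(t)=\max_{x\in S_t}\min_{z\in Z}\|\Delta_t^{-1}(x-z)\|_\infty$$
is bounded as $t\to0$.

**1 ⇒ 2, and the lower bound.** Suppose condition 2 fails. By (F2), $R(t)\ge ct^{-\delta}$ for small $t$, with $\delta>0$ depending only on $f$. Take any locally admissible pair and start at a point attaining $R(t)$. The iterates stay in $S_t$. By (11), each step has length at most $C$ in the norm $\|\Delta_t^{-1}\cdot\|_\infty$.

Given a large $T$, choose $t$ with $ct^{-\delta}=CT+1$. Then $x_T$ is at distance at least one from $Z$ in this norm. Since $b_i\ge2$, we get $\operatorname{dist}(x_T,Z)\ge t^{1/2}$. By (F4), $f(x_T)\ge cT^{-\nu/(2\delta)}$.

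**2 ⇒ 3.** Let $t=f(x)>0$ be small, and write $x=z+\Delta_tv$ with $z\in Z$ and $\|v\|_\infty\le C$. Then $F_{z,t}(v)=1$ and $\partial_iF_{z,t}(v)=t^{-\theta_i}\partial_if(x)$. Euler's identity gives
$$\sum_i\frac{v_i}{b_i}\,t^{-\theta_i}\partial_if(x)=1+o(1)$$
uniformly as $t\to0$. So $|\partial_if(x)|\ge ct^{\theta_i}$ for some $i$, which is condition 3.

**3 ⇒ 4 ⇒ 1.** Let $t=f(x)>0$ be small. By (2), $|\partial_if(x)|\le Ct^{\theta_i}$. So $u=\nabla k_f(\nabla f(x))$ has $|u_i|\le Ct^{1-\theta_i}$, and $H_{2t}(u)\le Ct$. Lemma A.1 gives condition 4, which implies condition 1.

For the rest of the proof, assume the four conditions.

**The exponents are even.** Suppose $P_z(w)=0$, and fix $\lambda\in(0,1)$. For small $t$ we have $z+\Delta_tw\in S_{\lambda t}$. Applying (12) at level $\lambda t$ and letting $t\to0$ gives
$$0\le P_z(w+\Delta_\lambda v)\le2\lambda\qquad(\|v\|_\infty\le c_0).$$
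Letting $\lambda\to0$ shows that $P_z(w+\cdot)$ has no monomial of weight below one. But $P_z(w+\cdot)-P_z$ has only such monomials, so it is zero. A polynomial with period $w$ is constant along $w$.

Now suppose $P_z(e_i)=0$ for every $z\in Z$. Then $\partial_iP_z\equiv0$ for every $z$. Since $R(t)$ is bounded, this gives $H_t(e_i)=o(t^{\theta_i})$, contradicting (2). So $P_z(e_i)>0$ for some $z$. The nonnegative polynomial $P_z(se_i)$ is then a positive multiple of $s^{b_i}$, and $b_i$ is an even integer.

**The minimizers form a manifold.** Fix $z\in Z$. Let $W$ be the orthogonal complement of the vectors $\nabla\partial^\alpha P_z(0)$ with $[\alpha]<1$. For $w\in W$, the directional derivative $\partial_wP_z$ has only monomials of weight below one, and all their coefficients vanish. Hence $P_z=0$ on $W$.

We have $t^{[\alpha]-1}\Delta_t\nabla\partial^\alpha f(z)\to\nabla\partial^\alpha P_z(0)$. By lower semicontinuity of rank, the vectors $\nabla\partial^\alpha f(z)$ with $[\alpha]<1$ have rank at least $d-\dim W$. The corresponding functions $\partial^\alpha f$ vanish on $Z$. By the implicit function theorem, for a small ball $U$ about $z$, the set $Z\cap U$ lies in a connected analytic manifold $\mathcal M$ of dimension $\dim W$.

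For $w\in W$ we have $f(z+\Delta_tw)=o(t)$. Condition 2 then gives $z_t\in Z$ with $\Delta_t^{-1}(z_t-z)\to w$. So the semialgebraic set
$$Y=\{(t,v):0<t<1,\ z+\Delta_tv\in Z\cap U\}$$
satisfies $\{0\}\times W\subset\overline Y\setminus Y$. Since $\dim Y=1+\dim(Z\cap U)$, (F3) gives $\dim(Z\cap U)\ge\dim W$. Thus $Z$ contains a nonempty open subset of $\mathcal M$. The analytic function $f|_{\mathcal M}$ then vanishes identically, and $Z=\mathcal M$ near $z$. ∎

### A.4 Proof of Theorem 4.1

The implications (d) ⇒ (a) and (c) ⇒ (b) are immediate. Under (a), as under (b), every stationary point is a global minimizer, because it is a fixed point of DPGD. We show that each of (a) and (b) implies, after a translation,
$$Z=\{0\},\qquad \max_i\Theta_i<1,\qquad S_t\subset\{y:|y_i|\le Cr_i(t)\text{ for all }i\}\quad(t>0). \tag{13}$$
When $0\in Z$, the bound $f(y)\le C(\|y\|^2+\|y\|^n)$ shows that $S_t$ contains a ball of radius $ct^{1/n}$ about $0$ for $t\ge1$.

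**From (13) to (c).** By (2) and (5), $S_t$ also contains the box $\{|y_i|\le cr_i(t)\}$. Hence $f(y)\asymp\max_ir_i^{-1}(|y_i|)$. The inverse function $r_i^{-1}(s)$ equals $s^{b_i}$ for $s\le1$ and $s^{B_i}$ for $s\ge1$. So $b_i$ and $B_i$ are the lowest and highest degrees of the nonnegative polynomial $f(se_i)$. They are even, $b_i\le B_i\le n$, and (c) follows.

**(b) ⇒ (13).** The set $Z=\{f^{**}=0\}$ is convex. It contains no segment, since $f$ would then vanish on a whole line. So we may take $Z=\{0\}$.

For $x,y\in S_t$ we have $f\le Cf^{**}\le Ct$ on the triangle with vertices $0,x,y$. Applying (F1) to the two edges at $x$ gives
$$|\langle\nabla f(x),y-x\rangle|+|\langle\nabla f(x),x\rangle|\le Ct.$$
Thus $H_t(y)\le Ct$, which is the inclusion in (13). The ball inside $S_t$ then forces $1-\Theta_i\ge1/n$.

**(a) ⇒ (13).** By Theorem 3.3, the components of $Z$ are compact manifolds. By (11) and the linear rate, the iterates converge uniformly for $x_0$ in compact sets. The limit map is a continuous retraction of $\mathbb R^d$ onto $Z$, so $Z$ is contractible. A closed manifold of positive dimension has nonzero top homology modulo 2, so $Z$ is a point, which we take to be $0$. This retraction argument is familiar for PŁ functions (Boumal et al., 2026).

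Let $\sigma_t$ be the support function of $S_t$. Given $\varepsilon\in(0,1)$, a number of steps depending only on $\varepsilon$ takes $S_t$ into $S_{\varepsilon t}$. By (6), each step direction $u$ satisfies $\langle p,u\rangle\le k(p)+\kappa t$ for all $p$. Hence
$$\sigma_t(p)\le\sigma_{\varepsilon t}(p)+C_\varepsilon\,(k(p)+t). \tag{14}$$
Iterating with $\varepsilon=\frac12$ gives, for $t\ge2$,
$$ct^{1/n}\|p\|\le\sigma_t(p)\le\sigma_1(p)+C(k(p)\log t+t).$$
Taking $t=\|p\|$ yields
$$k(p)\ge\|p\|^{1+1/(2n)}\qquad\text{for large }\|p\|. \tag{15}$$

Let $\Theta=\max_i\Theta_i$. Since (7) now holds at every level, it gives with (2)
$$K(t)\le C\Lambda^\Theta\big(K(t/\Lambda)+\kappa t\big)\qquad(t\ge\Lambda>1),$$
with $C$ independent of $\Lambda$. Suppose $\alpha\ge1$ and $\alpha>\Theta$, and choose $\Lambda$ with $C\Lambda^{\Theta-\alpha}\le\frac12$. Then $g(t)=K(t)/t^\alpha$ satisfies $g(t)\le\frac12g(t/\Lambda)+C'$. So $K(t)=O(t^\alpha)$ as $t\to\infty$.

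On the other hand, $S_t$ contains a point with $\|\nabla f\|\ge ct^\Theta$. If $\Theta\ge1$, then (15) gives $K(t)\ge ct^{\Theta(1+1/(2n))}$, which contradicts the bound for $\alpha$ slightly above $\Theta$. Hence $\Theta<1$, and we may take $\alpha=1$. Together with Theorem 3.2, this gives $K(t)\le Ct$ for all $t>0$. So (11) holds at every level.

Each $r_i$ is now increasing, with $r_i(\lambda t)\le\lambda^\delta r_i(t)$ for $\lambda\le1$ and some $\delta>0$. A point $y\in S_t$ is the sum of the steps of its trajectory, whose $j$-th iterate has value at most $\min(1,C\mu^j)t$. Summing (11) gives $|y_i|\le Cr_i(t)$.

**(c) ⇒ (d).** By (c), the polynomials $F_t(v)=f(x_\star+\Delta_tv)/t$ are uniformly bounded on the unit cube. On each of $(0,1]$ and $[1,\infty)$, their coefficients are multiples of powers of $t$. So $F_t$ converges as $t\to0$ and as $t\to\infty$, to polynomials of weight exactly one for the weights $1/b_i$ and $1/B_i$ respectively.

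A point with $f(x)=t$ has the form $x_\star+\Delta_tv$ with $\|v\|_\infty\le C$. As in the proof of 2 ⇒ 3, Euler's identity gives the lower bound in
$$c\le\max_i\frac{|\partial_if(x)|}{\omega_i(t)}\le C \tag{16}$$
for small and for large $t$. Compactness and the absence of other stationary points give it for the remaining $t$. The upper bound is (2).

Let $k_i$ be the $i$-th summand of (3). It is even, and for $s>0$,
$$k_i'(s)=\Big(\frac{s^{a_i}}{1+s^{a_i}}\Big)^{(a_i-1)/a_i}(1+s^{a_i})^{(A_i-1)/a_i},$$
which increases from $0$ to $\infty$. For each fixed $\lambda>0$, uniformly in $t$,
$$k_i(\lambda\omega_i(t))\asymp t,\qquad k_i'(\lambda\omega_i(t))\asymp r_i(t). \tag{17}$$
By (16) and (17), $p=\nabla f(x)$ satisfies $k_{\rm PD}(p)\ge ct$ and $H_{2t}(\nabla k_{\rm PD}(p))\le Ct$. Lemma A.1 gives (d).

**Uniqueness.** Let $k$ be as in (a). Combining $K(t)\le Ct$ with (10) and (17) gives $k\le Ck_{\rm PD}$.

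Conversely, $\sigma_t(p)\asymp\sum_i|p_i|r_i(t)$, so $\sigma_{\varepsilon t}\le\frac12\sigma_t$ for a small fixed $\varepsilon$. Then (14) gives $\sum_i|p_i|r_i(t)\le C(k(p)+t)$. For every $t>k(p)$ this yields $|p_i|\le C\omega_i(t)$, and hence $k_{\rm PD}(p)\le Ct$ by (17). So $k_{\rm PD}\le Ck$. ∎

### A.5 Proofs of Corollary 4.2 and Proposition 4.3

*Proof of Corollary 4.2.* We may assume $f$ is not constant. If $f$ were not coercive on $V^\perp$, convexity would give a nonzero $v\in V^\perp$ along which $f$ is nonincreasing on every line. A nonincreasing polynomial that is bounded below is constant, so $v\in V$, a contradiction.

The restriction of $f-\min f$ to $V^\perp$ satisfies (b), and hence (d). Complete its basis by a basis of $V$, with $a_i=A_i=2$ there. Gradients have no component along $V$, so the iteration is unchanged. ∎

*Proof of Proposition 4.3.* Normalize $\inf f=0$ and fix $t>0$. Since $k^*(u)\ge\|u\|-\max_{\|p\|\le1}k(p)$, inequality (6) shows that $\nabla f$ is bounded on every sublevel set. As in (5), $0\le f\le2t$ on balls of a fixed radius about the points of $S_t$. So every partial derivative of $f$, of every order, is bounded on $S_t$.

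Choose linear coordinates $(y,z)$ in which the $y_i$ span the linear forms bounded on $S_t$. Suppose $f$ depends on $z$, and let $g=\partial^\alpha f$ have maximal order among the derivatives that do. Each $\partial_{z_j}g$ is then constant, so $g=\ell(z)+g_0(y)$ with $\ell$ linear and nonzero. This makes $\ell$ bounded on $S_t$, a contradiction. Hence $\{y=0\}\subset V$, and $S_t\cap V^\perp$ is bounded. ∎

### A.6 Proofs of Propositions 5.1 and 5.2

We use two observations. First, suppose $k(p)\le C\|p\|^2$ for small $p$ in a subspace with orthogonal projector $\Pi$. Then $k^*(u)\ge c\|\Pi u\|^2$ for small $u$. Summing (1) and applying the Cauchy–Schwarz inequality gives, for small $f(x_0)$,
$$\|\Pi(x_T-x_0)\|\le C\sqrt{Tf(x_0)}. \tag{18}$$
Second, a nonnegative sequence with $f_{j+1}\le f_j-cf_j^{1+\beta}$, where $\beta>0$, satisfies $f_T\le CT^{-1/\beta}$.

*Proof of Proposition 5.1.* Since $\nabla f(0,y)=(0,2y)$, Theorem 3.2 gives $k(0,p_2)\le Cp_2^2$ for small $p_2$. Start at $(\xi,\xi^2)$, where $f=\xi^{2m}$. By (18), $|y_T-\xi^2|\le C\sqrt T\xi^m$. This is at most $\xi^2/2$ when $\xi^{m-2}=c/\sqrt T$ with $c$ small. Then either $x_T^2\ge\xi^2/4$ or $y_T-x_T^2\ge\xi^2/4$. In both cases $f(x_T,y_T)\ge c\xi^{2m}\ge cT^{-m/(m-2)}$.

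For the upper bound, take a point of $S_1$. Let $p=\nabla f$ and $u=\nabla k(p)$, and write $k(p)=s^{4m-4}$, where $s\ge0$ is bounded. Then
$$|p_1|\le Cs^{2m-1},\qquad |p_2|=|u_2|\le Cs^{2m-2},\qquad|u_1|\le Cs^{2m-3}.$$
The identities $2mx^{2m-1}=p_1+2xp_2$ and $y=x^2+p_2/2$ give $|x|\le Cs$, $|y|\le Cs^2$ and $f\le Cs^{2m}$.

On the segment from $(x,y)$ to $(x,y)-u$ we therefore have $|f_{xx}|\le Cs^2$, $|f_{xy}|\le Cs$ and $f_{yy}=2$. The second derivative along $u$ is at most $Cs^{4m-4}=Ck(p)$. For small $\gamma$, one step thus decreases $f$ by at least $\gamma D_k(0,p)+\frac\gamma2k(p)$. Since $k(p)\ge cf^{2-2/m}$, the second observation applies with $\beta=1-2/m$. ∎

*Proof of Proposition 5.2.* Fix $X_\star\in Z$ and a direction $U\ne0$. We claim that $XU^\top+UX^\top\ne0$ for some $X\in Z$. Otherwise $X_\star BU^\top$ is antisymmetric for every orthogonal $B$, and hence for every $B$ by linearity. But some $B$ gives this matrix rank one, which is impossible for an antisymmetric matrix.

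So $f(X+sU)$ vanishes to order exactly two for some $X\in Z$, and (4) gives $\theta(U)=\frac12$. By Theorem 3.2, every locally admissible $k$ has $k(p)\le C\|p\|^2$ near $0$.

Take a unit vector $v\in\ker M$ and $X_0$ with $X_0X_0^\top=M+s^2vv^\top$. Then $f(X_0)=s^4$ and $\|X_0^\top v\|=s$. For $s=c/\sqrt T$ with $c$ small, (18) gives $\|X_T-X_0\|\le s/2$. Hence
$$f(X_T)\ge\|X_T^\top v\|^4\ge s^4/16\ge cT^{-2}.$$

The upper bound for GD is known, and we include a short proof. Put $G=XX^\top-M$, so that $\nabla f=4GX$. Let $P$ project onto the range of $M$, and put $Q=I-P$ and $Y=QX$. From $GM=GXX^\top-G^2$ we get $\|GP\|\le C(\|GX\|+\|G\|^2)$ on $S_1$. From $QGQ=YY^\top$ we get
$$\|QGQ\|^{3/2}\le C\|YY^\top Y\|=C\|QGX-QGPX\|\le C(\|GX\|+\|G\|^2).$$
Since $\|G\|\le2\|GP\|+\|QGQ\|$, it follows that $\|G\|^{3/2}\le C\|GX\|$ when $G$ is small. Thus $\|\nabla f\|^2\ge cf^{3/2}$ near $Z$. GD with a small step is locally admissible, and the second observation applies with $\beta=\frac12$. ∎
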